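# Secure Broadcasting with Rate-Limited Independent Keys: The Gaussian Capacity for Any Number of Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends one message to $L$ receivers and hides it from an eavesdropper. Each receiver shares an independent secret key with the transmitter. Schaefer, Khisti, and Poor determined the secrecy capacity of degraded and Gaussian channels with two receivers and unlimited keys. They asked what happens with more receivers and with bounded key rates. Both questions are answered here for scalar Gaussian channels. For every $L$, all noise levels, and all key rates, the capacity is the value of a convex optimization over monotone functions of one real variable. It is achieved by a dirty paper scheme whose layers may change their order as the signal-to-noise ratio grows.

Discrete memoryless channels are also treated. If the eavesdropper is less noisy than every receiver, the problem reduces to broadcasting private messages. If all receivers but one are less noisy than the eavesdropper, a single-letter formula holds in three cases: the remaining receiver is degraded with respect to the others, has a sufficiently long key, or is itself less noisy than the eavesdropper.

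## I. Introduction

Information theory knows two sources of secrecy. Shannon [2] obtained it from a shared key, applied as a one-time pad. Wyner [3] and Csiszár and Körner [4] obtained it from channel noise through randomized encoding. Yamamoto [5] and Kang and Liu [6] studied a single receiver that has both resources. Section II recalls the capacity of that model.

With several receivers and independent keys, a key that helps its owner is interference for everybody else. Schaefer, Khisti, and Poor [1] introduced the *broadcast channel (BC) with independent secret keys* to study this conflict. For two receivers and unlimited keys, they found the secrecy capacity for every degradation order of the three outputs, and hence for scalar Gaussian channels. Their codes use the keys as one-time pads, as fictitious messages of a wiretap code, or as both. They left open an arbitrary number of receivers and the dependence of the capacity on the key rates.

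Later work treats neighboring models. Sun [7] allows many receivers and correlated keys of limited size, over a noiseless channel. Kamel, Sarkiss, Wigger, and Rekaya-Ben Othman [8] use cached keys to deliver individually requested files over erasure channels. We know of no solution to either problem of [1].

Our main result, Theorem 4, solves both problems simultaneously for scalar Gaussian channels. The difficult case has receivers on both sides of the eavesdropper. A one-time pad is the cheapest way to serve a weak receiver. However, the eavesdropper can decode and remove the padded codeword, and the strong receivers then lose part of their advantage. A fictitious message preserves that advantage, but it needs more key and cannot be decoded by the other weak receivers.

Theorems 2 and 3 concern discrete memoryless channels (DMCs). For two receivers they cover all key rates in every degradation order. They also cover some non-degraded channels and some configurations with arbitrarily many receivers.

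The Gaussian converse starts from the relation between mutual information and minimum mean-square error (MMSE) [9], which was applied to broadcast, wiretap, and MMSE-constrained codes in [10]–[12]. The new step divides the MMSE among the keys, consistently over all signal-to-noise ratios (SNRs). It uses an exchange argument of the kind found in Fujishige's work on polymatroid bases [13].

The code combines the two uses of a key from [1] with Marton coding [14], dirty paper coding [15], and the likelihood encoder [16]. Dirty paper coding has been used for secrecy without keys, for example in [17]. The new steps are a family of Gaussian auxiliary variables that permits reordering of layers, and a proof that this family meets the converse.

Section III defines the model. Section IV states the results, Section V proves them, and Section VI concludes.

### Notation

Logarithms are natural, $[x]^+=\max\{x,0\}$, and $h(\cdot)$ is differential entropy. For an index set $B$, we write $y_B=\sum_{j\in B}y_j$ for numbers and $U_B=(U_j)_{j\in B}$ for random variables. We write $Y\succeq Z$ if $Y$ is less noisy than $Z$, that is, $I(U;Y)\ge I(U;Z)$ whenever $U-X-(Y,Z)$ is a Markov chain. For $t\ge 0$, the map
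$$\psi_t(y)=\frac{y}{1+ty}$$
is increasing and concave on $y\ge0$, and $\psi_s\circ\psi_t=\psi_{s+t}$.

## II. Wiretap Channel with a Key and Known Tools

**Theorem 1 ([6]).** *With one receiver and a key of rate $r$, the secrecy capacity of a DMC is*
$$\max_{Q-U-X}\min\big\{[I(U;Y|Q)-I(U;Z|Q)]^++r,\ I(U;Y)\big\}.$$

Theorem 3 extends this result. The proofs use three further known facts.

*Sum identity* [4], [19]. For any $T$ and $W$,
$$I(T;Y^n|W)-I(T;Z^n|W)=\sum_{t=1}^n\big[I(T;Y_t|W,Z^{t-1},Y_{t+1}^n)-I(T;Z_t|W,Z^{t-1},Y_{t+1}^n)\big].\tag{1}$$
It follows from $\sum_t I(Y_{t+1}^n;Z_t|Z^{t-1})=\sum_t I(Z^{t-1};Y_t|Y_{t+1}^n)$, which we also use.

*Soft covering* [18]. Let $(S^n,T^n)$ be i.i.d. copies of a pair that is finite-valued, or jointly Gaussian with $I(S;T)<\infty$. Put $S^n$ at a uniformly random position of a list whose other entries are drawn independently from $P_S^n$. If the rate of the list exceeds $I(S;T)$, the joint law of the list and $T^n$ is exponentially close in total variation to the product of their marginals. This is the one-shot soft covering bound combined with a Chernoff bound on the information density.

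*I-MMSE* [9], [10]. Let $Y^n(\gamma)=\sqrt\gamma X^n+N^n$, where $X^n$ has finite power and the standard Gaussian noise is independent of $(X^n,T)$. Let $e(\gamma)$ be the MMSE per symbol of $X^n$ given $(Y^n(\gamma),T)$. Then
$$\frac1n I(X^n;Y^n(\gamma)|T)=\frac12\int_0^\gamma e,\qquad e(\gamma+t)\le\psi_t(e(\gamma)).\tag{2}$$
The inequality follows by estimating the residual error at SNR $\gamma$ linearly from an independent observation of SNR $t$.

## III. BC with Rate-Limited Independent Keys

The channel is memoryless, with input $X$, legitimate outputs $Y_1,\dots,Y_L$, and eavesdropper output $Z$. The message $M$ and the keys $K_1,\dots,K_L$ are independent and uniform on finite sets $\mathcal M,\mathcal K_1,\dots,\mathcal K_L$.

**Definition 1.** A code of length $n$ for key rates $\mathbf r=(r_1,\dots,r_L)\in[0,\infty]^L$ has $\log|\mathcal K_\ell|\le nr_\ell$. Its stochastic encoder maps $(M,K_1,\dots,K_L)$ to $X^n$. Receiver $\ell$ estimates $M$ from $(Y_\ell^n,K_\ell)$.

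**Definition 2.** A rate $R$ is achievable if some sequence of codes has $\liminf\frac1n\log|\mathcal M|\ge R$, vanishing error probability at every receiver, and $\delta_n:=I(M;Z^n)\to0$. The secrecy capacity $C(\mathbf r)$ is the largest achievable rate.

The model of [1] is the case $L=2$, $r_1=r_2=\infty$. Only the marginal channels affect $C(\mathbf r)$.

## IV. Main Results

### A. Strongest Eavesdropper

Let $C_{\rm sym}$ be the largest $R$ such that independent private messages, each of rate $R$, can be sent to $Y_1,\dots,Y_L$ without keys or secrecy.

**Theorem 2.** *For a DMC with $Z\succeq Y_\ell$ for all $\ell$,*
$$C(\mathbf r)=\min\{C_{\rm sym},r_1,\dots,r_L\}.$$

*Proof.* Given the message, the keys act as private messages. See Section V-B. ∎

**Remark 1.** The resemblance to private messages was noted in [1], where inner and outer bounds were derived. The reduction makes it exact. For a degraded chain of receivers, $C_{\rm sym}$ is given by superposition coding [19]. For general two-receiver channels, see [20], [21].

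### B. Eavesdropper Weaker than All Receivers but One

For a Markov chain $Q-U-X-(Y_1,\dots,Y_L,Z)$, put
$$\sigma_1=I(U;Y_1|Q)-I(U;Z|Q),\qquad \sigma_i=I(X;Y_i|Q)-I(X;Z|Q)\quad(i\ge2).$$
Consider
$$\max\ \min_\ell\,(\sigma_\ell+\rho_\ell),\tag{3}$$
where the maximum is over such chains and over $0\le\rho_\ell\le r_\ell$ with
$$\rho_1\le I(Q;Y_1)+I(U;Z|Q),\qquad \sum_{\ell=1}^L\rho_\ell\le I(Q;Y_1)+I(X;Z|Q).\tag{4}$$

**Theorem 3.** *Consider a DMC with $Y_i\succeq Z$ for $i=2,\dots,L$.*

*(a) If $Y_1$ is a degraded version of each of $Y_2,\dots,Y_L$, then $C(\mathbf r)$ equals (3).*

*(b) If $Y_1$ is arbitrary and $r_1\ge\max_{P_X}I(X;Z)$, then $C(\mathbf r)$ equals (3) with $Q$ constant.*

*(c) If $Y_1\succeq Z$, then $C(\mathbf r)$ equals (3) with $Q$ constant and $U=X$.*

*It suffices to take $|\mathcal Q|\le|\mathcal X|+L+2$ and $|\mathcal U|\le(|\mathcal X|+1)|\mathcal Q|$.*

*Proof.* The variable $Q$ carries one-time pads, while $U$ and $X$ carry fictitious messages. See Section V-C. ∎

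**Remark 2.** For two receivers with unlimited keys, part (b) gives
$$C=\max_{U-X}\min\Big\{I(U;Y_1),\ I(X;Y_2),\ \tfrac12\big[I(U;Y_1)+I(X;Y_2)-I(U;Z)\big]\Big\}$$
under the sole assumption $Y_2\succeq Z$. This includes the channels of [1, Theorems 6–8], which constrain both receivers.

### C. Gaussian Channels

Let
$$Y_\ell=\sqrt{\gamma_\ell}\,X+N_\ell,\qquad Z=\sqrt{\gamma_Z}\,X+N_Z,$$
with positive SNRs, standard Gaussian noises, and power constraint $\mathbb E\|X^n\|^2\le nP$, where $P>0$. Number the receivers so that $1,\dots,J$ are the *weak* ones,
$$\gamma_Z>\gamma_1\ge\dots\ge\gamma_J.$$
The others are *strong*: $\gamma_i\ge\gamma_Z$ for $i\in\mathcal S=\{J+1,\dots,L\}$. Either group may be empty. The index $0$ represents the strong receivers together. Put $\gamma_0=\gamma_Z$ and $\mathcal J=\{0,\dots,J\}$.

**Definition 3.** A *profile* is a family of functions $d_j:[0,\gamma_Z]\to[0,\infty)$, $j\in\mathcal J$, with $d_{\mathcal J}(0)\le P$ and
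$$d_B(\gamma+t)\le\psi_t\big(d_B(\gamma)\big)\qquad\text{for all }B\subseteq\mathcal J,\quad 0\le\gamma\le\gamma+t\le\gamma_Z.\tag{5}$$
For $j\in\mathcal J$ and $i\in\mathcal S$, it defines
$$a_j=\frac12\int_0^{\gamma_j}d_j,\qquad x_j=\frac12\int_{\gamma_j}^{\gamma_Z}d_j,\qquad s_i=\frac12\log\big(1+(\gamma_i-\gamma_Z)\,d_{\mathcal J}(\gamma_Z)\big).\tag{6}$$

**Theorem 4.** *For the scalar Gaussian BC with any number of receivers and any key rates, $C(\mathbf r)$ is the largest $R$ for which some profile satisfies*
$$\begin{aligned}
R&\le\min\{a_j,\ r_j-x_j\},&&j=1,\dots,J,\\
R&\le s_i+r_i,&&i\in\mathcal S,\\
\sum_{i\in\mathcal S}[R-s_i]^+&\le a_0.
\end{aligned}\tag{7}$$

*Proof.* The converse extracts a profile from the MMSE curves of a code. For achievability, every profile is shown to be dominated, up to an arbitrarily small error, by a mixture of layered dirty paper codes. See Section V-D. ∎

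**Remark 3.** The optimization is convex and involves no block length. The value $d_j(\gamma)$ is the part of the MMSE at SNR $\gamma$ that is charged to key $j$. Weak receiver $j$ obtains rate $a_j$ and spends excess key $x_j$. The MMSE that remains at the eavesdropper gives strong receiver $i$ the rate $s_i$ without any key of its own.

Two cases simplify further. Write $c_\ell(\alpha)=\frac12\log(1+\gamma_\ell\alpha)$, and likewise $c_Z$.

**Corollary 1.** *Let $s_i^*=c_i(P)-c_Z(P)$. With unlimited keys, the Gaussian secrecy capacity $C_\infty$ is the unique $R\ge 0$ for which the recursion*
$$\alpha_0=\frac{\exp\big(2\sum_{i\in\mathcal S}[R-s_i^*]^+\big)-1}{\gamma_Z},\qquad \alpha_j=e^{2R}\alpha_{j-1}+\frac{e^{2R}-1}{\gamma_j}$$
*ends at $\alpha_J=P$. If $0<s_i^*<C_\infty$ for some $i\in\mathcal S$, the least total key rate $\sum_\ell r_\ell$ that attains $C_\infty$ is $c_Z(P)$.*

**Corollary 2.** *If there is exactly one weak receiver, $C(\mathbf r)$ is the largest $R$ that satisfies (7), for some $0\le\alpha\le\beta\le P$, with*
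$$a_0=c_Z(\alpha),\qquad a_1=c_1(P)-c_1(\alpha),\qquad s_i=c_i(\beta)-c_Z(\beta),$$
$$x_1=[c_Z(\beta)-c_1(\beta)]-[c_Z(\alpha)-c_1(\alpha)].$$

Both are proved in Section V-E. For $L=2$, Corollary 1 recovers the capacities of [1, Theorems 9–11].

**Remark 4.** A key may have to be longer than the message. Take $P=1$ and $(\gamma_1,\gamma_Z,\gamma_2)=(3,15,17)$. Then $C_\infty=\frac12\log3$. The proof of Corollary 1 shows that this rate is attained exactly when $r_1\ge\frac12\log6$ and $r_2\ge\frac12\log\frac83$.

## V. Proofs

### A. A Layered Code and Common Bounds

Let $U_1,\dots,U_N$ be random variables, called *layers*, and let $X$ be a function of them. For a DMC they are finite-valued. For a Gaussian channel they form a nondegenerate centered Gaussian vector, $X$ is linear in them, and $\mathbb EX^2\le P$. A fixed block of channel uses may serve as one letter.

Divide the layers into *pad layers* $\mathcal P$ and *fictitious layers* $\mathcal F$, and fix a second linear order $\prec$ on $\mathcal F$. Define
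$$\lambda_p=I(U_p;U_1,\dots,U_{p-1})\quad\text{for all }p,\qquad \kappa_p=I\big(U_p;Z,U_{\mathcal P},U_{\{q\in\mathcal F:\,q\prec p\}}\big)\quad\text{for }p\in\mathcal F.$$
For $p\in\mathcal P$, the number $\kappa_p$ is a parameter. We require $z_p:=\kappa_p-\lambda_p\ge0$ for every layer, with strict inequality for pad layers that have $\lambda_p>0$.

Receiver $\ell$ is assigned an ordered set $\mathcal P_\ell\subseteq\mathcal P$ such that
$$\kappa_p\le I\big(U_p;Y_\ell,\text{ the layers before }p\text{ in }\mathcal P_\ell\big),\qquad p\in\mathcal P_\ell.\tag{8}$$
It is also assigned a set $\mathcal F_\ell\subseteq\mathcal F$. Its *margin*, which may be negative, is
$$\sigma_\ell=\sum_{p\in\mathcal F_\ell}\Big[I\big(U_p;Y_\ell,U_{\mathcal P_\ell},U_{\{q\in\mathcal F_\ell:\,q\prec p\}}\big)-\kappa_p\Big].$$

**Lemma 1.** *Let $\rho_{\ell p}\ge0$ vanish unless $p\in\mathcal P_\ell\cup\mathcal F_\ell$. If $\sum_\ell\rho_{\ell p}\le z_p$ for all $p$ and $\sum_p\rho_{\ell p}\le r_\ell$ for all $\ell$, then*
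$$C(\mathbf r)\ge\min_\ell\Big(\sigma_\ell+\sum_p\rho_{\ell p}\Big).$$

*Proof.* See Appendix A. ∎

The converses begin with steps similar to those in [1]. Take a sequence of codes achieving $R$, and set
$$T_\ell=(M,K_\ell),\qquad \rho_\ell=\tfrac1nI(K_\ell;Z^n|M).$$
Independence of the keys and secrecy give, for every set $B$ of receivers,
$$\rho_\ell\le r_\ell,\qquad n\rho_B\le I(K_B;Z^n|M),\qquad n\rho_\ell\le I(T_\ell;Z^n)\le n\rho_\ell+\delta_n.\tag{9}$$
Fano's inequality gives
$$nR\le I(T_\ell;Y_\ell^n)+o(n)\le I(T_\ell;Y_\ell^n)-I(T_\ell;Z^n)+n\rho_\ell+o(n).\tag{10}$$
If $Y_\ell\succeq Z$, then (1) shows that $I(X^n;Y_\ell^n|T_\ell)\ge I(X^n;Z^n|T_\ell)$. Hence
$$nR\le I(X^n;Y_\ell^n)-I(X^n;Z^n)+n\rho_\ell+o(n).\tag{11}$$
If $Z\succeq Y_\ell$, then (1) shows that $I(M;Y_\ell^n)\le\delta_n$. Hence
$$nR\le I(K_\ell;Y_\ell^n|M)+o(n).\tag{12}$$

### B. Proof of Theorem 2

For achievability, send the independent uniform strings $M\oplus K_\ell$ as private messages. They are jointly independent of $M$.

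For the converse, (12) gives $R\le r_\ell$. Given $M=m$, the keys are independent inputs to a channel consisting of the encoder and $n$ uses of the BC. Independent random codes for these inputs achieve the private rates $\frac1nI(K_\ell;Y_\ell^n|M=m)$. Time sharing over $m$ and (12) give $R\le C_{\rm sym}$. ∎

### C. Proof of Theorem 3

#### 1) Proof of Achievability

Apply Lemma 1 to $(U_1,U_2,U_3)=(Q,U,X)$, with $\mathcal P=\{1\}$, $2\prec3$, and $\kappa_1=I(Q;Y_1)$. Then
$$(z_1,z_2,z_3)=\big(I(Q;Y_1),\ I(U;Z|Q),\ I(X;Z|U)\big).$$
Take $\mathcal P_\ell=\{1\}$ for all $\ell$. Condition (8) holds by degradedness in (a), and trivially in (b) and (c). Take $\mathcal F_1=\{2\}$ and $\mathcal F_i=\{2,3\}$ for $i\ge2$. The margins are those in (3).

The constraints (4) read $\rho_1\le z_1+z_2$ and $\sum_\ell\rho_\ell\le z_1+z_2+z_3$. So $\rho_1$ fits into the first two layers, and the other $\rho_i$ fit into the remaining space.

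#### 2) Proof of the Converse

Let $Q_t=(Z^{t-1},Y_{1,t+1}^n)$ and $U_t=(T_1,Q_t)$. Define $(Q,U,X)$ by choosing $t$ uniformly and including it in $Q$ and $U$. We absorb vanishing terms into $R$.

By (10) and (1), $R\le\sigma_1+\rho_1$. For $T=T_1$ or $T=X^n$, the sum identity gives
$$I(T;Z^n)\le\sum_t\big[I(T;Z_t|Q_t)+I(Y_{1,t+1}^n;Z_t|Z^{t-1})\big]\le\sum_t\big[I(T;Z_t|Q_t)+I(Q_t;Y_{1,t})\big].$$
With (9), this proves (4). No assumption on $Y_1$ has been used so far.

For $Y_i\succeq Z$, the function $f_i(P_X)=I(X;Y_i)-I(X;Z)$ is concave, which is a restatement of the less noisy condition. By (11) and (1),
$$R\le\rho_i+\frac1n\sum_t\mathbb E f_i\big(P_{X_t|Z^{t-1},Y_{i,t+1}^n}\big).\tag{13}$$

*Case (a).* Generate $Y_1$ from $Y_i$ symbol by symbol. This leaves the law of $(Q_t,X_t)$ unchanged and makes $X_t-(Z^{t-1},Y_{i,t+1}^n)-Q_t$ a Markov chain. Concavity turns (13) into $R\le\sigma_i+\rho_i$.

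*Case (c).* Concavity gives $R\le f_\ell(P_X)+\rho_\ell$ for all $\ell$, and (9) gives $\sum_\ell\rho_\ell\le I(X;Z)$.

*Case (b).* As in (c), $R\le f_i(P_X)+\rho_i$ for $i\ge2$, and $\sum_{i\ge2}\rho_i\le I(X;Z)$. Combining $R\le\sigma_1+\rho_1$ with (4) yields
$$R\le I(U;Y_1),\qquad R+\sum_{i\ge2}\rho_i\le I(U;Y_1)+I(X;Z|U).$$
Replace $\rho_1$ by $[R-I(U;Y_1)+I(U;Z)]^+$. Then $\rho_1\le I(U;Z)\le r_1$ and $\sum_\ell\rho_\ell\le I(X;Z)$. This is a feasible point of (3), with $Q$ constant, of value at least $R$.

The cardinality bounds follow from the support lemma [19]. For $Q$, preserve $P_X$, $H(Y_1|Q)$, and the $L+2$ conditional mutual informations in (3) and (4). For $U$ given $Q=q$, preserve the law of $X$ and the conditional entropies of $Y_1$ and $Z$. ∎

### D. Proof of Theorem 4

#### 1) Proof of Achievability

We first describe the functions $d_j$ that the code realizes directly.

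**Definition 4.** A *stack* consists of finitely many layers. Layer $p$ has an owner $j\in\mathcal J$, a deadline $\tau_p=\gamma_j$, and an initial width $v_p(0)>0$. The initial widths sum to at most $P$. A pad layer is removed at its deadline, and a fictitious layer stays until $\gamma_Z$. Owner $0$ has no pad layers.

At each $\gamma\in[0,\gamma_Z]$, the layers present are ordered from top to bottom. The order changes finitely often, subject to the rule
$$p\text{ may move from below }q\text{ to above }q\text{ at }\gamma\text{ only if }\tau_q\le\gamma<\tau_p.\tag{14}$$
The widths are continuous and obey
$$v_p'=-v_p(v_p+2b_p),\tag{15}$$
where $b_p(\gamma)$ is the total width below $p$.

Equation (15) says that the total width of each bottom segment evolves by the maps $\psi_t$. Let $d_j(\gamma)$ be the total width present that belongs to $j$. Define $(a,x,s)$ for the stack by (6).

**Lemma 2.** *If a rational convex combination of the vectors $(a,x,s)$ of stacks satisfies (7), then $R$ is achievable.*

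*Proof.* Consider one stack first.

*Auxiliary variables.* Take independent $V_p(0)\sim\mathcal N(0,v_p(0))$ and $X=\sum_pV_p(0)$. While $p$ is present, define a linear combination $V_p(\gamma)$ of these variables by
$$V_p'=v_p\sum_{q\text{ above }p}V_q-b_pV_p.\tag{16}$$
Set $U_p=V_p(\tau_p)$. For two layers in fixed order, the lower variable is Costa's auxiliary variable [15] at SNR $\gamma$.

Write (16) as $V'=AV$. The columns of $A$ sum to zero. Therefore $X$ is always the sum of the present $V_p(\gamma)$ and the removed $U_p$.

Let $\Sigma(\gamma)$ be the covariance of the present $V_p(\gamma)$, given $Y(\gamma)$ and the removed $U_p$. Their conditional covariance with $X$ is $\Sigma\mathbf 1$. Gaussian conditioning thus gives
$$\Sigma'=A\Sigma+\Sigma A^{\mathsf T}-\Sigma\mathbf 1\mathbf 1^{\mathsf T}\Sigma.$$
The matrix $\mathrm{diag}(v_p)$ solves this equation. For $q$ above $p$, the $(p,q)$ entry on the right is $v_pv_q-v_pv_q=0$, and the diagonal entries are (15). Reordering the layers, or conditioning on a removed one, keeps the matrix diagonal. By uniqueness,
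$$\Sigma(\gamma)=\mathrm{diag}(v_p(\gamma)).\tag{17}$$

*Entropies in the initial order.* Number the layers from top to bottom at $\gamma=0$, and put $H_p=\frac12\log(2\pi e\,v_p(\tau_p))$.

Fix $p$, and compute modulo the linear span of $V_1(0),\dots,V_{p-1}(0)$. By (14), the set of layers above $p$ only shrinks on $[0,\tau_p)$. Their equations in (16) involve no other layers, so their variables remain congruent to zero. Hence
$$U_p\equiv\exp\Big(-\int_0^{\tau_p}b_p\Big)V_p(0).$$
So $(U_p)$ is an invertible triangular transform of $(V_p(0))$. In particular, it is nondegenerate and determines $X$ linearly. Since $(\log v_p)'=-v_p-2b_p$,
$$h(U_p|U_1,\dots,U_{p-1})=\frac12\log(2\pi e\,v_p(0))-\int_0^{\tau_p}b_p=H_p+\frac12\int_0^{\tau_p}v_p.\tag{18}$$

*Entropies in the final order.* Let $\prec$ be the order of the fictitious layers from top to bottom at $\gamma_Z$. Fix $p\in\mathcal F$, and compute modulo the span of $U_{\mathcal P}$ and of $V_q(\gamma_Z)$, $q\prec p$.

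By (14), a layer above $p$ on $[\tau_p,\gamma_Z]$ either stays above $p$ or is removed. If it is removed, its last value belongs to $U_{\mathcal P}$. Solving (16) backward from $\gamma_Z$ shows that all variables above $p$ are congruent to zero on this interval. Hence
$$U_p\equiv\exp\Big(\int_{\tau_p}^{\gamma_Z}b_p\Big)V_p(\gamma_Z).$$
These relations are again triangular, so the span just used equals the span of $U_{\mathcal P}$ and $U_q$, $q\prec p$. By (17),
$$h\big(U_p\,\big|\,Z,U_{\mathcal P},U_{\{q\prec p\}}\big)=\frac12\log(2\pi e\,v_p(\gamma_Z))+\int_{\tau_p}^{\gamma_Z}b_p=H_p-\frac12\int_{\tau_p}^{\gamma_Z}v_p.\tag{19}$$

*Rates.* For pad layers choose $\kappa_p=h(U_p)-H_p$. By (18) and (19), every layer has $z_p=\frac12\int v_p>0$, where the integral runs over its lifetime. The layers of owner $j$ therefore have total $z_p$ equal to $a_j+x_j$.

Let $\mathcal P_\ell$ contain the pad layers with $\tau_p\le\gamma_\ell$, in order of their deadlines. Condition (8) follows from (17) at $\tau_p$ and data processing.

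For a weak receiver $j$, let $\mathcal F_j$ be its own fictitious layers. By (17) at $\gamma_j$ and by (19), its margin is $-x_j$. For a strong receiver take $\mathcal F_i=\mathcal F$. Its margin is
$$I(X;Y_i|U_{\mathcal P})-I(X;Z|U_{\mathcal P})=s_i,$$
because $\mathrm{Var}(X|Z,U_{\mathcal P})=d_{\mathcal J}(\gamma_Z)$.

Give weak receiver $j$ the amount $\min\{r_j,a_j+x_j\}$ in its own layers. Give strong receiver $i$ the amount $[R-s_i]^+$ in the layers of owner $0$. By (7), Lemma 1 achieves $R$.

For a rational convex combination, use independent stacks on a block of channel uses and take the union of their layers. The totals of the $z_p$ and the margins add. The same allocation, made for the whole block, completes the proof. ∎

**Lemma 3.** *For every profile and every $\epsilon>0$, some rational convex combination $(\bar a,\bar x,\bar s)$ of stack vectors satisfies $\bar a_j\ge a_j-\epsilon$, $\bar x_j\le x_j+\epsilon$, and $\bar s_i\ge s_i-\epsilon$ for all $j$ and $i$.*

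*Proof.* See Appendix B. ∎

If a profile satisfies (7) at rate $R$, this combination satisfies (7) at rate $R-2\epsilon$. Lemma 2 now proves achievability.

#### 2) Proof of the Converse

A vector $y$ is a *base* of a set function $G$ on $\mathcal J$ if $y_B\le G(B)$ for all $B$, with equality for $B=\mathcal J$.

**Lemma 4.** *Let $g^0,\dots,g^{n-1}$ be nondecreasing set functions on $\mathcal J$ that vanish at $\emptyset$. Suppose that each $G^k=g^0+\dots+g^k$ is submodular and that $g^{k+1}(B)\le\psi_\Delta(g^k(B))$ for all $B$ and $k$. Then there are nonnegative vectors $y^0,\dots,y^{n-1}$ such that each $y^0+\dots+y^k$ is a base of $G^k$ and*
$$y_B^{k+1}\le\psi_\Delta(y_B^k)\qquad\text{for all }B\text{ and }k.\tag{20}$$

*Proof.* See Appendix C. ∎

Let $K_0$ consist of the keys of the strong receivers and the encoder's private randomness. Then $X^n$ is a function of the independent variables $M,K_0,\dots,K_J$.

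Let $e_B(\gamma)$ be the MMSE per symbol of $X^n$ given $(Y^n(\gamma),M,K_{\mathcal J\setminus B})$. It is nondecreasing in $B$, at most $P$, and zero for $B=\emptyset$. By (2),
$$\frac12\int_0^\gamma e_B=\frac1nI\big(K_B;Y^n(\gamma)\,\big|\,M,K_{\mathcal J\setminus B}\big).\tag{21}$$
The right side is submodular in $B$. Indeed, adding $j$ to $B$ increases it by
$$\tfrac1nI\big(K_j;Y^n(\gamma),K_{\mathcal J\setminus(B\cup\{j\})}\,\big|\,M\big),$$
which is nonincreasing in $B$.

Set $\Delta=\gamma_Z/n$, and let $g^k(B)$ be the average of $e_B$ over $[k\Delta,(k+1)\Delta]$. By (2) and Jensen's inequality, Lemma 4 applies. Define $d_j^{(n)}=y_j^k$ on $[k\Delta,(k+1)\Delta)$ and $d_j^{(n)}(\gamma_Z)=y_j^{n-1}$. The base inequalities for $\mathcal J\setminus\{j\}$ and for $\{j\}$ give
$$\frac1nI(K_j;Y^n(\gamma)|M)\le\frac12\int_0^\gamma d_j^{(n)}+O(\Delta)\qquad(j\in\mathcal J),\tag{22}$$
$$\frac12\int_0^{\gamma_Z}d_j^{(n)}\le\frac1nH(K_j)\le r_j\qquad(j\ge1).\tag{23}$$

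Let $e(\gamma)$ be the MMSE per symbol given $Y^n(\gamma)$ alone. For $\gamma\le\gamma_Z$, secrecy gives
$$0\le\frac12\int_0^\gamma(e-e_{\mathcal J})=\frac1nI(M;Y^n(\gamma))\le\frac{\delta_n}n.$$
Since $e$ is nonincreasing and $y^{n-1}_{\mathcal J}=g^{n-1}(\mathcal J)$, it follows that
$$d_{\mathcal J}^{(n)}(\gamma_Z)\ge e(\gamma_Z)-\frac{2\delta_n}{\gamma_Z}.\tag{24}$$

The functions $d_j^{(n)}$ are nonincreasing, and their sum is at most $P$. By Helly's selection theorem, they converge pointwise along a subsequence. We may assume that the bounded numbers $\rho_i$ converge too. Iterating (20) shows that the limit satisfies (5), so it is a profile.

For a weak receiver, (12) and (22) give $R\le a_j$. Then (23) gives $R+x_j\le a_j+x_j\le r_j$.

For a strong receiver, (2) gives
$$\frac1n\big[I(X^n;Y_i^n)-I(X^n;Z^n)\big]=\frac12\int_{\gamma_Z}^{\gamma_i}e\le\frac12\log\big(1+(\gamma_i-\gamma_Z)e(\gamma_Z)\big).$$
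With (11) and (24), this yields $R\le s_i+\rho_i$ in the limit. Finally, (9) and (22) for $j=0$ give $\rho_i\le r_i$ and $\rho_{\mathcal S}\le a_0$. This proves (7). ∎

### E. Proofs of Corollaries 1 and 2

For a profile, put $u_B(\gamma)=\exp\int_0^\gamma d_B$. By (5),
$$u_B(\gamma+t)\le u_B(\gamma)\big(1+t\,d_B(\gamma)\big).$$
Using (5) again, $d_Bu_B$ is nonincreasing. Hence $u_B$ is concave, and $(u_B(\gamma)-1)/\gamma$ is nonincreasing. Also $d_{\mathcal J}(\gamma)\le\psi_\gamma(P)$, so $s_i\le s_i^*$.

*Corollary 1.* Define $\hat\alpha_j=(u_{\{0,\dots,j\}}(\gamma_j)-1)/\gamma_j$. Then
$$1+\gamma_Z\hat\alpha_0=e^{2a_0},\qquad 1+\gamma_j\hat\alpha_j\ge e^{2a_j}(1+\gamma_j\hat\alpha_{j-1}),\qquad \hat\alpha_J\le P.$$
By induction, (7) implies $\alpha_j\le\hat\alpha_j$, so $\alpha_J\le P$. As a function of $R$, the number $\alpha_J$ is continuous, grows from $0$ to $\infty$, and is strictly increasing where it is positive.

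Conversely, suppose $\alpha_J=P$. Use fictitious layers of initial widths $\alpha_0,\alpha_1-\alpha_0,\dots,\alpha_J-\alpha_{J-1}$, with owners $0,\dots,J$ in fixed order from the bottom. By Lemma 2, this achieves $R$ with total key rate $\frac12\int_0^{\gamma_Z} d_{\mathcal J}=c_Z(P)$.

Now let any profile and key rates satisfy (7) at $R=C_\infty$. All inequalities in the induction are then equalities. Thus $a_j=R$ for $j\ge1$, and
$$a_0=\sum_i[R-s_i]^+=\sum_i[R-s_i^*]^+.$$
If $0<s_i^*<R$ for some $i$, this forces $s_i=s_i^*$ and hence $d_{\mathcal J}(\gamma_Z)=\psi_{\gamma_Z}(P)$. By (5), $d_{\mathcal J}(\gamma)=\psi_\gamma(P)$ throughout. Therefore
$$\sum_{i\in\mathcal S}r_i\ge a_0,\qquad \sum_{j=1}^Jr_j\ge\sum_{j=1}^J(a_j+x_j)=c_Z(P)-a_0.\qquad∎$$

*Corollary 2.* The stated values belong to a stack of three layers in fixed order. From the bottom, these are a fictitious layer of owner $0$ and width $\alpha$, a fictitious layer of owner $1$ and width $\beta-\alpha$, and a pad layer of owner $1$ and width $P-\beta$.

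Conversely, given a profile, define $\alpha,\beta\in[0,P]$ by
$$u_{\{0\}}(\gamma_1)=1+\gamma_1\alpha,\qquad d_{\mathcal J}(\gamma_Z)=\psi_{\gamma_Z}(\beta).$$
Concavity of $u_{\{0\}}$ gives $a_0\le c_Z(\alpha)$. By (5), $\psi_\gamma(\beta)\le d_{\mathcal J}(\gamma)\le\psi_\gamma(P)$. Integrating $d_1=d_{\mathcal J}-d_0$ shows that $a_1$ is at most its stated value and $x_1$ is at least its stated value. The $s_i$ equal their stated values. If $\beta<\alpha$, replace $\beta$ by $\alpha$. This makes the stated $x_1$ zero and does not decrease any $s_i$. ∎

## VI. Conclusion

The secrecy capacity of the scalar Gaussian BC with independent keys has been determined for any number of receivers and all key rates. For two-receiver DMCs, the dependence on the key rates has been found in every degradation order. With unlimited keys, one receiver that is less noisy than the eavesdropper suffices for a single-letter formula in the two-receiver case.

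The general DMC remains open. Even for degraded chains, our results do not cover one receiver stronger than the eavesdropper together with two weaker ones. The Gaussian proof for that case relies on dirty paper coding having no rate loss.

## Appendix

### A. Proof of Lemma 1

Fix a positive rate $R$ below the claimed bound and a small $\epsilon>0$. Messages and keys are binary strings. Rounding of their lengths is ignored.

*Codebooks.* Layer $p$ has a selection index $l_p$ of rate $\lambda_p+\epsilon$, which is omitted if $\lambda_p=0$. It also has a binary address $A_p$, of rate $z_p+\epsilon$ for $p\in\mathcal F$ and rate $[z_p-2\epsilon]^+$ for $p\in\mathcal P$.

Draw all codewords independently from $P_{U_p}^n$. In a pad layer they are indexed by $(A_p,l_p)$. In a fictitious layer they are indexed by $(m,A_p,l_p)$. Call the collection $\mathcal C$. A pad codebook has one word or has rate at most $\kappa_p-\epsilon$. The part $\mathcal C_{p,m}$ of a fictitious codebook that belongs to message $m$ has rate between $\kappa_p+\epsilon$ and $\kappa_p+2\epsilon$.

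*Encoding.* Give receiver $\ell$ its own segment of $A_p$, of rate $[\rho_{\ell p}-2\epsilon]^+$. In a fictitious layer, fill the segment with unused bits of $K_\ell$. In a pad layer, fill it with unused bits of $K_\ell$ added modulo two to message bits not yet padded for receiver $\ell$. Use zeros if the message is exhausted. Fill all remaining positions with private random bits. The addresses are jointly uniform and independent of $M$.

For $p=1,\dots,N$, choose $l_p$ with probability proportional to the likelihood ratio
$$\frac{dP^n_{U_p|U_1\cdots U_{p-1}}}{dP^n_{U_p}},$$
evaluated at the candidate word and the words already chosen. Choose uniformly if all ratios vanish. Compute $X^n$ symbol by symbol from the chosen words.

*An idealized law.* Under a second law $\tilde{\mathbb P}$, let the message, keys, and addresses be as above, and let the $l_p$ be uniform and independent. Let the selected words be jointly i.i.d. according to $P_{U_1\cdots U_N}$, independently of all indices. Draw all other words independently as before.

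Fix the message and the addresses, and reveal the candidate lists and the indices $l_p$ in encoding order. By Bayes' rule, the conditional law of $l_p$ under $\tilde{\mathbb P}$ is exactly the encoder's rule. By soft covering, the $p$th candidate list is exponentially close to being independent of the preceding selected words, and hence of everything revealed earlier. If $\lambda_p=0$, it is exactly independent. Summing the $N$ errors shows that $\tilde{\mathbb P}$ is exponentially close in total variation to the actual law.

*Reliability.* Work under $\tilde{\mathbb P}$. By (8), receiver $\ell$ decodes the layers of $\mathcal P_\ell$ successively, using thresholds on the information densities. It thereby learns the message bits padded for it. If these are all the bits, it is done.

Otherwise it considers all messages and all tuples of words in $\mathcal F_\ell$ that agree with its known message bits and address segments. There are at most
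$$\exp n\Big(R+\sum_{p\in\mathcal F_\ell}\kappa_p-\sum_p\rho_{\ell p}+O(\epsilon)\Big)$$
such candidates. For each, it computes the log-likelihood ratio of the joint law against independence of the individual words and $(Y_\ell^n,U_{\mathcal P_\ell}^n)$.

For the transmitted tuple, this ratio is a sum of i.i.d. terms of mean $D=\sigma_\ell+\sum_{p\in\mathcal F_\ell}\kappa_p$. It exceeds $n(D-\epsilon)$ with probability tending to one. A tuple belonging to another message has the independent law, so it exceeds this threshold with probability at most $e^{-n(D-\epsilon)}$. For small $\epsilon$, the union bound tends to zero.

*Secrecy.* Condition on $M=m$ under $\tilde{\mathbb P}$. For $p\in\mathcal F$, the word $U_p^n$ has a uniform position in $\mathcal C_{p,m}$, whose rate exceeds $\kappa_p$. By soft covering, $\mathcal C_{p,m}$ is exponentially close to being independent of
$$\big(Z^n,U_{\mathcal P}^n,(U_q^n)_{q\prec p}\big).$$
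The pad codebooks and the lists $\mathcal C_{q,m}$, $q\prec p$, are generated from this tuple with independent randomness. They may therefore be appended to it.

Apply this in decreasing $\prec$-order. The law of $(\mathcal C,Z^n)$ is then exponentially close to a law in which all fictitious codewords are independent of one another, of the pad codebooks, and of $Z^n$. That law does not depend on $m$.

Under the actual law, $M$ is thus exponentially close to being independent of $(\mathcal C,Z^n)$. Since $\log|\mathcal M|=O(n)$, continuity of entropy gives $I(M;Z^n|\mathcal C)\to0$. Some realization of $\mathcal C$ has both vanishing error and vanishing leakage.

*Power.* In the Gaussian case, let the encoder send zero whenever $\|X^n\|^2>n(P+\epsilon)$. This event has exponentially small probability, so the preceding estimates are unaffected. Appending $O(\epsilon n)$ zeros meets the power constraint. Let $\epsilon\to0$. ∎

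### B. Proof of Lemma 3

By separation of convex sets, it suffices to prove the following. For each nonnegative combination of the $a_j$, $-x_j$, and $s_i$, the supremum over stacks is at least the value of any profile. Such a combination has the form
$$F(d)=\sum_{j=0}^Jw_j\int_0^{\gamma_j}d_j-\sum_{j=1}^J\mu_j\int_{\gamma_j}^{\gamma_Z}d_j+\Phi\big(d_{\mathcal J}(\gamma_Z)\big),$$
where $w_j,\mu_j\ge0$ and $\Phi$ is smooth, concave, and nondecreasing. All $d_j$ are bounded by $P$. After an arbitrarily small perturbation, we may therefore assume that the $w_j$ are positive and distinct, the $\mu_j$ are positive and distinct, and $\Phi'>0$.

*Step 1: a finite program.* Take a grid $0=t_0<\dots<t_N=\gamma_Z$, $N\ge2$, that contains $\gamma_1,\dots,\gamma_J$. Step $k$ is $[t_k,t_{k+1}]$, of length $\Delta_k$. Call $j$ *active* in step $k$ if $t_{k+1}\le\gamma_j$, and *expired* otherwise. Put $\theta_j^k=w_j$ in the first case and $\theta_j^k=-\mu_j$ in the second.

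Over nonnegative vectors $y^0,\dots,y^N$, maximize
$$\sum_{k<N}\Delta_k\sum_j\theta_j^ky_j^k+\Phi(y_{\mathcal J}^N)\quad\text{subject to}\quad y_{\mathcal J}^0\le P,\quad y_B^{k+1}\le\psi_{\Delta_k}(y_B^k)\ \ (B\neq\emptyset).\tag{25}$$
Samples of a profile are feasible. For bounded monotone functions, this objective differs from $F$ by $O(\max_k\Delta_k)$. It is enough to find a stack that reproduces a maximizer $y$ just after $t_0,\dots,t_{N-1}$ and has final total width at least $y^N_{\mathcal J}$.

*Step 2: prices.* Program (25) is convex, and $y_j^k=\epsilon^{k+1}$ is strictly feasible for small $\epsilon$. Let $\eta\ge0$ and $m_B^k\ge0$ be Karush–Kuhn–Tucker multipliers of its two types of constraints. Define the *prices*
$$\pi_j^{-1}=\eta,\qquad \pi_j^k=\sum_{B\ni j}m_B^k,$$
and put $\nu=\Phi'(y_{\mathcal J}^N)>0$. The optimality conditions are
$$\pi_j^{k-1}\ge\Delta_k\theta_j^k+\sum_{B\ni j}m_B^k\,\psi'_{\Delta_k}(y_B^k)\quad(0\le k<N),\qquad \pi_j^{N-1}\ge\nu,\tag{26}$$
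with equality when $y_j^k>0$ and when $y_j^N>0$, respectively.

Call $j$ *present* in step $k$ if $y_j^k>0$. It is then present in all earlier steps. Within each step we disregard the other indices, which also have $y_j^{k+1}=0$.

The sets whose constraints are tight in step $k$ form a chain. Indeed, two incomparable tight sets $B,B'$ would give, by strict concavity,
$$y_B^{k+1}+y_{B'}^{k+1}\le\psi_{\Delta_k}(y_{B\cup B'}^k)+\psi_{\Delta_k}(y_{B\cap B'}^k)<\psi_{\Delta_k}(y_B^k)+\psi_{\Delta_k}(y_{B'}^k),$$
a contradiction. Only tight sets have positive multipliers. So the sums over $B$ in (26) are ordered exactly as the prices $\pi_j^k$. For $j$ and $l$ present in step $k$, we obtain
$$\operatorname{sign}(\pi_j^k-\pi_l^k)=\operatorname{sign}\big(\pi_j^{k-1}-\pi_l^{k-1}-\Delta_k(\theta_j^k-\theta_l^k)\big).\tag{27}$$

*Step 3: comparisons.* Let $j$ and $l$ be present in step $k$.

(i) *We have $\pi_j^k>0$ unless $j\ge1$ and $t_{k+1}=\gamma_j$.* For $k=N-1$, use $\nu>0$. If $j$ is active in step $k+1$, use (26) in that step. If $j$ is expired in step $k$, equality in (26) forces the sum over $B$ to be positive. Only the stated exception remains.

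(ii) *If $\pi_j^k>0$, then $y_j^{k+1}>0$.* For a tight set $B\ni j$,
$$y_j^{k+1}\ge\psi_{\Delta_k}(y_B^k)-\psi_{\Delta_k}(y_{B\setminus\{j\}}^k)>0.$$
By (i) and (ii), an index that is present and expired stays present to the end and has $\pi_j^{N-1}=\nu$.

(iii) *If both are active and $w_j>w_l$, then $\pi_j^k<\pi_l^k$.* This follows from (27) by forward induction from the common price $\eta$.

(iv) *If both are expired and $\mu_j>\mu_l$, then $\pi_j^{k-1}<\pi_l^{k-1}$.* This follows from (27) by backward induction from the common price $\nu$.

(v) *If $j$ is active, $l$ is expired, and $\pi_j^{k-1}\le\pi_l^{k-1}$, then $\pi_j^k<\pi_l^k$.* This is immediate from (27).

Now suppose that two present indices have equal prices in a step $k\le N-2$. By (iii), one of them is expired. By (i) and (ii), their price is positive and both are present in step $k+1$. By (iv) for that step, the other is still active in step $k+1$. Thus every tie consists of exactly two indices, one expired and one active.

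*Step 4: the order.* Give each present index one layer, of initial width $y_j^0$. In step $k\le N-2$, order the layers by $\pi^k$, with the lowest price on top. In a tied pair, start with the expired index above the active one, and exchange them at one point of the step, chosen below. In the last step, keep the preceding order.

By (iii) and (iv), two active indices never exchange places, and neither do two expired ones. By (v), an active index above an expired one stays above it. Every change therefore moves an active index above an expired one, as (14) requires.

*Step 5: the widths.* Assume that the widths at the start of step $k\le N-2$ equal $y^k$. Every nonempty set $\{j:\pi_j^k\ge c\}$ with $c>0$ is tight. It is also a bottom segment throughout the step. By (15), its total width at $t_{k+1}$ is the value prescribed by $y^{k+1}$. This settles all widths except those within a tied pair and that of an index with price zero.

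For a tied pair $j,l$, let $B$ be the set below it. The sets $B$ and $B\cup\{j,l\}$ are tight. The constraints for $B\cup\{j\}$ and $B\cup\{l\}$ give
$$\psi_{\Delta_k}(y_{B\cup\{j,l\}}^k)-\psi_{\Delta_k}(y_{B\cup\{l\}}^k)\le y_j^{k+1}\le\psi_{\Delta_k}(y_{B\cup\{j\}}^k)-\psi_{\Delta_k}(y_B^k).$$
These two bounds are the widths obtained by making the exchange at the two ends of the step. By continuity, some exchange point gives exactly $y_j^{k+1}$, and hence also $y_l^{k+1}$.

An index $j$ with price zero is alone at the top, and $t_{k+1}=\gamma_j$ by (i). By the constraint for $\mathcal J$, its width at $\gamma_j$ is at least $y_j^{k+1}$. Split its layer, from $\gamma=0$ onward, into a pad layer and an adjacent fictitious layer that move together. Their sum obeys the same equation (15), so no other width changes. By continuity, the initial split can be chosen so that the fictitious part has width $y_j^{k+1}$ at $\gamma_j$, when the pad part is removed. Parts of width zero are omitted, and all unsplit layers are fictitious.

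In the last step, the total width becomes $\psi_{\Delta_{N-1}}(y_{\mathcal J}^{N-1})\ge y_{\mathcal J}^N$. This is the required stack. Letting the mesh tend to zero completes the proof. ∎

### C. Proof of Lemma 4

Consider all nonnegative sequences $(y^k)$ that satisfy the base conditions. This set is compact. By submodularity, it contains the greedy sequence
$$y_j^k=g^k(\{0,\dots,j\})-g^k(\{0,\dots,j-1\}).$$
Choose a sequence in it that maximizes the entropy $-\sum_{k,j}y_j^k\log y_j^k$.

Fix $k\le n-2$, and call $B$ *tight* if $y_B^0+\dots+y_B^k=G^k(B)$. By submodularity, tight sets are closed under unions and intersections. The base conditions at $k-1$ and $k+1$, with $G^{-1}=0$, show that a tight set has
$$y_B^k\ge g^k(B),\qquad y_B^{k+1}\le g^{k+1}(B).$$
So (20) holds for tight sets.

Disregard indices with $y_j^k=y_j^{k+1}=0$. For the others, put $q_j=y_j^{k+1}/y_j^k\in[0,\infty]$.

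Suppose $q_j>q_l$. Then $y_j^{k+1}$ and $y_l^k$ are positive. Decrease both by $\epsilon$, and increase $y_j^k$ and $y_l^{k+1}$ by $\epsilon$. The right derivative of the entropy is $\log q_j-\log q_l>0$, possibly infinite. Only the $k$th partial sum changes: its coordinate $j$ rises and its coordinate $l$ falls. Optimality therefore requires a tight set that contains $j$ but not $l$.

Taking intersections over $l$ and unions over $j$, we see that each upper level set $\{j:q_j\ge c\}$ agrees with a tight set up to disregarded indices. Hence it satisfies (20). In particular, no $q_j$ is infinite.

Let $f$ be the piecewise linear function through the origin and the points $(y_B^k,y_B^{k+1})$, where $B$ runs over the upper level sets. These points lie on or below the graph of the concave function $\psi_\Delta$, so $f\le\psi_\Delta$.

For an arbitrary set $B$, we have $y_B^{k+1}=\sum_{j\in B}q_jy_j^k$. Among all fractional selections of indices with total mass $y_B^k$, this sum is largest when the largest ratios are taken first, and its value is then $f(y_B^k)$. Thus
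$$y_B^{k+1}\le f(y_B^k)\le\psi_\Delta(y_B^k).\qquad∎$$
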